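# Two-Pass Relative-Error Ridge Regression Below the Statistical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathbf A$ be an $n\times p$ design matrix of rank $r$. Chen, Liu, Lyu, King and Zhang showed that two passes over $\mathbf A$ give a vector within relative error $\epsilon$ of the ridge regression solution, in $O(\mathrm{nnz}(\mathbf A))+\tilde O(n^2r/\epsilon^2)$ time. The best later two-pass bound we know of is $\tilde O(\mathrm{nnz}(\mathbf A)+n^\omega/\epsilon^2)$, with a sketch of $\tilde O(n/\epsilon^2)$ columns. We obtain the same guarantee from an oblivious sketch of $O(s/\epsilon^2+s\log s)$ columns, in $O(\mathrm{nnz}(\mathbf A)+p)+\tilde O(ns/\epsilon^2+ns^{\omega-1})$ time. Here $s$ is an upper bound on $\sum_i\sigma_i^4/(\sigma_i^2+\lambda)^2$, a quantity that can be polynomially smaller than both the rank and the statistical dimension. No condition number enters the bounds.

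We also prove that the size of the sketch is optimal, up to logarithmic factors, among all two-pass algorithms that read the target vector after the matrix. If each target value instead arrives with its row, we reduce the memory to $O(p)+\tilde O(s^2/\epsilon^2)$ words.

## 1 INTRODUCTION

Ridge regression fits a linear model by least squares with a quadratic penalty. For a design matrix $A\in\mathbb R^{n\times p}$, a target $b\in\mathbb R^n$ and a parameter $\lambda>0$, its solution is
$$x^*=\arg\min_x\ \|Ax-b\|^2+\lambda\|x\|^2=A^T(AA^T+\lambda I)^{-1}b.\tag{1}$$
When there are many features, the expensive step is forming $AA^T$. Chen et al. [4] avoid it with two passes over $A$. The first computes a sketch $AS^T$ with $t\ll p$ columns. The second outputs, in an equivalent form,
$$\tilde x=A^T(AS^TSA^T+\lambda I)^{-1}b.\tag{2}$$
Their main theorem gives $\|\tilde x-x^*\|\le\epsilon\|x^*\|$ with $t$ nearly proportional to the rank $r$.

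The rank ignores the effect of the penalty. Two finer measures, in terms of the singular values $\sigma_i$ of $A$, are
$$d_1=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\lambda},\qquad d_2=\sum_i\Big(\frac{\sigma_i^2}{\sigma_i^2+\lambda}\Big)^2,\qquad d_2\le d_1\le r.$$
The first is the statistical dimension, and the second governs the variance of ridge regression [13]. They can be far apart. If $\sigma_i^2=\lambda/\sqrt i$ for $i\le n$, then $r=n$, $d_1=\Theta(\sqrt n)$ and $d_2=\Theta(\log n)$.

**Our contributions.** We keep the guarantee, the two passes and the leading term $O(\mathrm{nnz}(A))$ of [4], and replace the rank by any upper bound $s$ on $d_2$. We also separate the factor $\epsilon^{-2}$ from the cost of dense linear algebra, which improves the running time even when $s=n$. The table omits the $O(p)$ time needed to write the output.

| Two-pass algorithm | Sketch columns | Time |
|---|---|---|
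| Chen et al. [4] | $\tilde O(r/\epsilon^2)$ | $O(\mathrm{nnz}(A))+\tilde O(n^2r/\epsilon^2)$ |
| Kacham and Woodruff [14] | $O(n/\epsilon^2+n\log n)$ | $\tilde O(\mathrm{nnz}(A)+n^\omega/\epsilon^2)$ |
| Theorem 2 | $O(s/\epsilon^2+s\log s)$ | $O(\mathrm{nnz}(A))+\tilde O(ns/\epsilon^2+ns^{\omega-1})$ |

The width printed in [4] has $1/\epsilon$ in place of $1/\epsilon^2$. Its proof uses an oblivious embedding of distortion $O(\epsilon)$, which needs $\Omega(r/\epsilon^2)$ rows [18], so we list the corrected value.

For the spectrum above, our additive term is $\tilde O(n/\epsilon^2)$, against $\tilde O(n^\omega/\epsilon^2)$ in [14]. The gain comes from a new estimator: Section 3 shows that Eq. (2) can fail at this width.

Section 4 gives a matching lower bound on memory. Section 5 treats additional passes and streams of labelled rows.

### 1.1 Related work

**Oblivious subspace embedding (OSE).** We use Cohen's analysis of sparse embeddings [8]. Our mixed spectral and Frobenius norm comes from the stable-rank analysis of [9]. Solving a large sketched problem with the help of a smaller sketch was used for ordinary least squares in [5]. Braverman et al. [2] arrange independent sketches in a cycle to estimate Schatten norms. We use such a cycle to solve a linear system, which requires control of an inverse.

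**Ridge regression.** Eq. (2) is an instance of dual random projection [25]. Chowdhury, Yang and Drineas [6] iterate it to reach high accuracy. Kacham and Woodruff [14] observed that constant distortion suffices when combined with a second-moment bound along one vector, and our proof uses this observation. Their sketch-size lower bound concerns the estimator in Eq. (2), whereas ours allows any estimator.

Bounds in terms of $d_1$ are known for the objective value [1] and for column sampling [6]. The recent sampling analysis of Ma, Li and Drineas [17] gives relative error with $\tilde O(d_1/\epsilon^2)$ columns, given ridge leverage scores. Shi and Phillips [22] need only one pass, but use $O(pd_1/\epsilon)$ words.

Sketching is known to add regularization of its own [16], which one can offset by rescaling $\lambda$ [10]. Swartworth and Woodruff [23] subtract a similar trace term when estimating eigenvalues. Our estimator needs no such correction. A recent preprint [26] concerns Hessian sketching below the effective dimension; we have not compared its statements with ours.

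Without a limit on passes, multilevel preconditioning gives running times such as $\tilde O(\mathrm{nnz}(A)+d_1^\omega)$ [11] and $\tilde O(\mathrm{nnz}(A)+n^2+k^\omega)$ [12], where $k$ counts the outlying singular values. These methods revisit $A$ many times, and their bounds hide logarithms of the condition number. They are incomparable with Theorem 2.

## 2 PRELIMINARIES

### 2.1 NOTATION

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Time counts arithmetic operations on real numbers.

Fix a constant $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied and inverted in $O(m^\omega)$ time. Any $\omega>9/4$ will do [20]. The letter $C$ denotes a sufficiently large constant, which may change between occurrences. In our bounds, $\tilde O$ hides powers of $\log(2s/\epsilon)$.

For an integer $k$ fixed below, define the norm
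$$\|X\|_\star=\big(\|X\|^2+\|X\|_F^2/k\big)^{1/2}.$$
It is invariant under transposition and satisfies $\|XY\|_\star\le\|X\|\|Y\|_\star$. For a block matrix, $\|\cdot\|_\star^2$ is at most the sum of its values on the blocks.

### 2.2 OBLIVIOUS SUBSPACE EMBEDDING

**Definition 1.** A random matrix $S$ with $t\ge k$ rows is *$k$-regular* if it has the following two properties.

- **(R1)** $\mathbb E\,S^TS=I$, and $\mathbb E\,(u^T(S^TS-I)v)^2\le 8/t$ for all unit vectors $u,v$.
- **(R2)** For every $U$ with at most $2k$ orthonormal columns, $\|U^TS^TSU-I\|\le1/20$ with probability at least $1-1/k$.

Summing (R1) over the rows of a fixed matrix $X$ gives
$$\mathbb E\|X(S^TS-I)v\|^2\le8\|X\|_F^2\|v\|^2/t.\tag{3}$$

A *sparse embedding* of sparsity $\zeta$ has independent columns. Each column has $\zeta$ nonzero entries in uniformly random positions, with independent uniform values in $\{\pm\zeta^{-1/2}\}$.

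**Theorem 1** ([8, Theorem 4.2]). *Let $\alpha>2$ and $\eta,\delta\in(0,1/2)$. Let $\Phi$ be a sparse embedding with at least $C\alpha d\log(d/\delta)/\eta^2$ rows and sparsity $\lceil C\log_\alpha(d/\delta)/\eta\rceil$. For every $U$ with at most $d$ orthonormal columns, $\|U^T\Phi^T\Phi U-I\|\le\eta$ with probability at least $1-\delta$.*

### 2.3 COMBINATION OF TWO SPARSE EMBEDDINGS

Put $\gamma=(\omega-2)/2$. Given $t\ge Ck\log k$, let $t'=\max\{t,\lceil Ck^{1+\gamma}\log k\rceil\}$. We apply Theorem 1 twice, with $d=2k$, $\eta=1/50$ and $\delta=1/(2k)$.

- The choice $\alpha=3k^\gamma$ gives $\Phi_1\in\mathbb R^{t'\times p}$ of sparsity $O(1)$.
- The choice $\alpha=3$ gives an independent $\Phi_2\in\mathbb R^{t\times t'}$ of sparsity $O(\log k)$.

**Lemma 1.** *Both $\Phi_2$ and $S=\Phi_2\Phi_1$ are $k$-regular. The product $Sa$ takes $O(\mathrm{nnz}(a)+t'\log k)$ time.*

*Proof.* Property (R2) follows from Theorem 1 and a union bound. The time bound follows from the sparsities.

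In a sparse embedding with $t$ rows, the columns have unit norm. Inner products of distinct columns have mean zero and variance $1/t$, and they are uncorrelated across unordered pairs. Thus (R1) holds with $2/t$ in place of $8/t$.

For the product, condition on $\Phi_1$. By Cauchy–Schwarz, $\mathbb E\|\Phi_1u\|^2\|\Phi_1v\|^2\le1+2/t'$. The total variance is therefore at most $(2/t)(1+2/t')+2/t'\le8/t$. □

**Lemma 2.** *If $S$ is $k$-regular, then $\mathbb E\|SX\|_\star^2\le5\|X\|_\star^2$ for every fixed $X$.*

*Proof.* Let $U$ have at most $k$ orthonormal columns. By (R2), (R1) and Cauchy–Schwarz,
$$\mathbb E\|U^T(S^TS-I)U\|\le\tfrac1{20}+k^{-1/2}(8k^2/t)^{1/2}\le3.$$
Hence $\mathbb E\|SU\|^2\le4$.

Split the SVD of $X$ into pieces $X_1,X_2,\dots$ of $k$ consecutive singular values, with left singular vectors $U_1,U_2,\dots$. Since $XX^T=\sum_iX_iX_i^T$, we have $\|SX\|^2\le\sum_i\|SU_i\|^2\|X_i\|^2$. Also $\|X_{i+1}\|^2\le\|X_i\|_F^2/k$, so $\sum_i\|X_i\|^2\le\|X\|_\star^2$. Finally, $\mathbb E\|SX\|_F^2=\|X\|_F^2$. □

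We amplify success probabilities with a standard selection rule [19].

**Fact 1.** *For each vector in a list, take the smallest ball centered at it that contains more than half of the list. Select the vector with the smallest such ball. If more than half of the list lies within $\Delta$ of a point $z$, then the selected vector lies within $3\Delta$ of $z$.*

Indeed, the selected ball has radius at most $2\Delta$ and contains a vector within $\Delta$ of $z$.

## 3 ALGORITHMS AND MAIN RESULTS

Write $K=A^TA/\lambda$ and $c=A^Tb/\lambda$, so that $x^*=(I+K)^{-1}c$. By the Woodbury identity, Eq. (2) reads
$$\tilde x=c-KS^T(I+SKS^T)^{-1}Sc.$$
Because $S$ appears on both sides of $K$, many small eigenvalues can add up to a large shift of $SKS^T$.

For example, let $K=\mathrm{diag}(1,p^{-1/2},\dots,p^{-1/2})$ and $c=e_1$. Then $d_2\le2$ and $x^*=e_1/2$. A subsampled randomized Hadamard transform has $SS^T=(p/t)I$ and $\|Se_1\|=1$, which gives
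$$\tilde x_1=1-\frac1{2-p^{-1/2}+\sqrt p/t}.$$
The relative error is at least $1/3$ whenever $t\le\sqrt p/2$.

**Algorithm.** We put independent sketches on the two sides of $K$. Call a matrix *cyclic* if it has the form
$$\mathrm{cyc}(X_1,X_2,X_3)=\begin{pmatrix}0&X_1&0\\0&0&X_2\\X_3&0&0\end{pmatrix}$$
with square blocks. Block indices are taken modulo 3.

The vector $(x^*,x^*,x^*)$ solves $(I+\mathcal K)x=(c,c,c)$, where $\mathcal K=\mathrm{cyc}(K,K,K)$. We sketch this system with $\mathcal S=\mathrm{diag}(S_1,S_2,S_3)$, whose blocks are independent. A cycle of length two would not work, since its system is singular whenever $K$ has eigenvalue 1.

With $B_j=AS_j^T$, the sketched system is $(I+M)u=f$, where
$$M=\mathcal S\mathcal K\mathcal S^T=\tfrac1\lambda\,\mathrm{cyc}(B_1^TB_2,\,B_2^TB_3,\,B_3^TB_1),\qquad f=\tfrac1\lambda(B_1^Tb,\,B_2^Tb,\,B_3^Tb).\tag{4}$$
Forming $M$ would be too slow. We keep it in factored form and solve the system by sketching it again. For a sufficiently large constant $C_0$, the parameters are
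$$k=C_0s,\qquad t=\lceil Ck(\epsilon^{-2}+\log k)\rceil,\qquad t_0=\lceil Ck\log k\rceil,\qquad J=\lceil C\log t\rceil.$$

> **Algorithm 1** Two-pass ridge regression with a cyclic sketch
>
> **Input:** $A$, $b$, $\lambda$, $\epsilon$, and a bound $s\ge d_2$.
>
> 1. Draw independent $S_1,S_2,S_3\in\mathbb R^{t\times p}$ as in Section 2.3.
> 2. *First pass.* Compute $B_j=AS_j^T$ for $j=1,2,3$. Set $f_1=f$.
> 3. For $i=1,\dots,J$: run TRIAL$(f_i)$ independently $\lceil C\log J\rceil$ times. Select $z_i$ among the outputs $z$ by Fact 1, and set $f_{i+1}=f_i-(I+M)z_i$.
> 4. Run $(w,z)=$ TRIAL$(f_{J+1})$ once. Set $u=z_1+\dots+z_J+w$, and let $u^{(1)}$ be its first block.
> 5. *Second pass.* Return $\tilde x=A^Ty$, where $y=(b-B_1u^{(1)})/\lambda$.
>
> **TRIAL$(g)$.** Draw a block-diagonal $\mathcal S'$ from three fresh $t_0\times t$ sparse embeddings of the same type as $\Phi_2$. Return
> $$w=\mathcal S'^T(I+\mathcal S'M\mathcal S'^T)^{-1}\mathcal S'g,\qquad z=g-Mw.$$
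> If the inverse does not exist, use $w=0$.

**Main result.**

**Theorem 2.** *Let $A\in\mathbb R^{n\times p}$, $b\in\mathbb R^n$, $\lambda>0$ and $\epsilon\in(0,1)$. Let $s$ be a positive integer with $d_2\le s\le n$. With probability at least $9/10$, the output of Algorithm 1 satisfies*
$$\|\tilde x-x^*\|\le\epsilon\|x^*\|.$$
*The algorithm makes two passes over the rows of $A$, in any order. Its sketch has $O(s/\epsilon^2+s\log s)$ columns, it stores $O(p)+\tilde O(ns/\epsilon^2)$ words, and its running time is*
$$O(\mathrm{nnz}(A)+p)+\tilde O\big(ns/\epsilon^2+ns^{\omega-1}\big).$$

**Running times.** By Lemma 1, Steps 1 and 2 take $O(\mathrm{nnz}(A)+p+nt'\log k)$ time. Here $t'=\tilde O(s/\epsilon^2+s^{\omega-1})$.

A trial computes the three matrices $B_jS_j'^T$ in $O(nt\log k)$ time. From them it forms and inverts $I+\mathcal S'M\mathcal S'^T$ in $O(nt_0^{\omega-1}+t_0^\omega)=\tilde O(ns^{\omega-1})$ time. Multiplying a vector by $M$ takes $O(nt)$ time.

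There are $O(J\log J)$ trials, and each selection takes $\tilde O(t)$ time. Step 5 takes $O(nt+\mathrm{nnz}(A)+p)$ time.

The matrices $\Phi_1$ and the output occupy $O(p)$ words. Everything else occupies $\tilde O(nt)$ words.

**Remarks.** The bound $s$ is an input, as the rank is in [4]. Any upper bound on $d_1$ or $r$ may be used, and $s=n$ is always valid.

For failure probability $\delta$, run $O(\log(1/\delta))$ copies with accuracy $\epsilon/3$ during the same two passes, and apply Fact 1.

The sketch is linear in $A$ and does not involve $b$. It can therefore be maintained under arbitrary entry updates, at a cost of $O(\log k)$ per update.

### 3.1 PROOF

We identify a property of $\mathcal K$ that makes sketching accurate and that the sketched matrix inherits. One lemma then covers both levels of the algorithm.

**Definition 2.** A cyclic matrix $L$ is *$(\beta,\theta)$-stable* if $L=H+R$, where $H$ and $R$ are cyclic, each block of $H$ has rank at most $k$, and
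$$\|(I+H)^{-1}\|\le\beta,\qquad\|R\|_\star\le\theta.$$

If $\beta\theta<1$, then $I+L$ is invertible.

**Lemma 3.** *If $d_2\le s$ and $k\ge4s$, then $\mathcal K$ is $(2,\,4\sqrt{s/k})$-stable.*

*Proof.* Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $K$, and let $K_k$ retain the largest $k$ of them. Put $H=\mathrm{cyc}(K_k,K_k,K_k)$ and $R=\mathcal K-H$.

The matrix $I+H$ is normal. Its eigenvalues have the form $1+z\kappa$ with $z^3=1$ and $\kappa\ge0$. Since $|1+z\kappa|^2\ge1-\kappa+\kappa^2\ge3/4$, its inverse has norm at most 2.

For $i>k$ we have $(\kappa_i/(1+\kappa_i))^2\le s/k\le1/4$. Hence $\kappa_i\le1$, and so $\kappa_i\le2\kappa_i/(1+\kappa_i)$. It follows that $\|R\|^2\le4s/k$ and $\|R\|_F^2\le12s$. □

The next lemma is the core of the analysis.

**Lemma 4.** *There are absolute constants $k_0$, $\theta_0>0$ and $C_1\ge1$ with the following property. Let $k\ge k_0$, and let $L$ be $(\beta,\theta)$-stable with $2\le\beta\le8$ and $\theta\le\theta_0$. Fix a vector $g$ and put $x=(I+L)^{-1}g$. Let $\mathcal S=\mathrm{diag}(S_1,S_2,S_3)$ have independent $k$-regular blocks with $t$ rows, and put $L'=\mathcal SL\mathcal S^T$. With probability at least $0.99$, all of the following hold.*

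*(a) $L'$ is $(4\beta,C_1\theta)$-stable, and $I+L'$ is invertible.*

*(b) There is a matrix $T$, determined by $L$ and $\mathcal S$, with $\|T\|_\star\le1$, such that for every $u$ and its residual $\rho=(I+L')u-\mathcal Sg$,*
$$\|g-L\mathcal S^Tu-x\|\le C_1\big(\sqrt{k/t}\,\|x\|+\|T\rho\|\big).$$

*(c) $\|(I+L')^{-1}\mathcal Sg\|\le C_1\|x\|$.*

*Proof.* Write $L=H+R$ as in Definition 2, and assume $\theta_0\le1$. Let $V_j$ be an orthonormal basis for the span of the columns of $H_j$ and the rows of $H_{j-1}$. It has at most $2k$ columns. With $V=\mathrm{diag}(V_1,V_2,V_3)$, we have $H=V\Lambda V^T$ and $\|(I+\Lambda)^{-1}\|\le\beta$. Define
$$Z=\mathcal SV,\qquad E=Z^TZ-I,\qquad Q=\begin{pmatrix}V^T\\R\\\mathcal SR\end{pmatrix}.$$

*The good event.* We claim that with probability at least $0.99$,
$$\begin{gathered}\|E\|\le\tfrac1{20},\qquad\|R\mathcal S^T\|_\star+\|\mathcal SR\mathcal S^T\|_\star\le C\theta,\\ \|\mathcal Sx\|\le C\|x\|,\qquad\|Q(\mathcal S^T\mathcal S-I)x\|\le C\sqrt{k/t}\,\|x\|.\end{gathered}\tag{5}$$
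By (R2), the first bound fails with probability at most $3/k$. The other three follow from Markov's inequality and these second-moment estimates.

- The blocks of $R\mathcal S^T$ and $\mathcal SR\mathcal S^T$ are $R_jS_{j+1}^T$ and $S_jR_jS_{j+1}^T$. Since $S_j$ and $S_{j+1}$ are independent, Lemma 2 applies to each side in turn.
- By (R1), $\mathbb E\|\mathcal Sx\|^2=\|x\|^2$.
- The blocks of $Q(\mathcal S^T\mathcal S-I)x$ are $X(S_j^TS_j-I)x^{(j)}$, with $X\in\{V_j^T,\ R_{j-1},\ S_{j-1}R_{j-1}\}$. Each such $X$ is independent of $S_j$ and has $\mathbb E\|X\|_F^2\le2k$, so Eq. (3) applies.

Assume Eq. (5) from now on. The constants below do not grow when $\theta_0$ is decreased.

*Part (a).* Let $D=(I+\Lambda)^{-1}\Lambda=I-(I+\Lambda)^{-1}$. Then $\|D\|\le1+\beta\le9$, so $\|DE\|\le1/2$. Thus $F=(I+DE)^{-1}D$ has norm at most $2(1+\beta)$. We have
$$I+\Lambda Z^TZ=(I+\Lambda)(I+DE),\qquad\text{so}\qquad F=(I+\Lambda Z^TZ)^{-1}\Lambda.\tag{6}$$
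Multiplying out shows that $I-ZFZ^T$ is the inverse of $I+Z\Lambda Z^T=I+\mathcal SH\mathcal S^T$. Its norm is at most $1+2.1(1+\beta)\le4\beta$.

Both $\mathcal SH\mathcal S^T$ and $\mathcal SR\mathcal S^T$ are cyclic, and the blocks of the former have rank at most $k$. Together with Eq. (5), this proves stability. Invertibility follows once $32C_1\theta_0<1$.

*Part (b).* Let $e=g-L\mathcal S^Tu-x$. Since $g-x=Lx$, we have $e=-L(\mathcal S^Tu-x)$. The definition of $\rho$ gives
$$u=\mathcal Sx+\mathcal Se+\rho.\tag{7}$$
Put $h=(\mathcal S^T\mathcal S-I)x+\mathcal S^T\rho$. Then $e=-L(h+\mathcal S^T\mathcal Se)$. Splitting $L=H+R$ gives $e=Va+e'$, where
$$a=-\Lambda(V^Th+Z^T\mathcal Se),\qquad e'=-Rh-R\mathcal S^T\mathcal Se.$$
Substitute $\mathcal Se=Za+\mathcal Se'$ into the first equation and use Eq. (6). This gives
$$a=-F(V^Th+Z^T\mathcal Se').$$
Consequently,
$$\|a\|+\|\mathcal Se\|\le C(\|V^Th\|+\|\mathcal Se'\|),\qquad\|\mathcal Se'\|\le\|\mathcal SRh\|+C\theta\|\mathcal Se\|.$$
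For small $\theta_0$ the last term can be absorbed, so $\|a\|+\|\mathcal Se\|\le C\|Qh\|$. Also $\|e'\|\le\|Rh\|+C\theta\|\mathcal Se\|$. By Eq. (5),
$$\|e\|+\|\mathcal Se\|\le C\|Qh\|\le C\sqrt{k/t}\,\|x\|+C\|Q\mathcal S^T\rho\|.\tag{8}$$
The three parts of $Q\mathcal S^T$ are $Z^T$, $R\mathcal S^T$ and $\mathcal SR\mathcal S^T$. The first has rank at most $6k$ and norm at most 2, and Eq. (5) bounds the other two. Hence $\|Q\mathcal S^T\|_\star\le C$, and we take $T=Q\mathcal S^T/C$.

*Part (c).* Take $\rho=0$ in Eqs. (7) and (8), and use Eq. (5) and $k\le t$. □

*Proof of Theorem 2.* Choose $C_0\ge4$ so that $k\ge k_0$ and $4C_1\sqrt{s/k}\le\theta_0$. By Lemmas 1 and 3, Lemma 4 applies with $L=\mathcal K$ and $g=(c,c,c)$. Here $x=(x^*,x^*,x^*)$.

Condition on a matrix $\mathcal S$ for which its conclusions hold. Then $M$ is $(8,\theta_0)$-stable. Put $u_i^*=(I+M)^{-1}f_i$. By part (c) and by Step 3,
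$$\|u_1^*\|\le C_1\|x\|,\qquad u_{i+1}^*=u_i^*-z_i.$$

Each trial uses fresh sketches. Given the past, Lemma 4 therefore applies to it with $L=M$, $g=f_i$ and $t_0$ rows. A trial solves its small system exactly, so its residual is zero. With probability at least $0.99$, its output satisfies
$$\|z-u_i^*\|\le C_1\sqrt{k/t_0}\,\|u_i^*\|\le\tfrac16\|u_i^*\|,\qquad\|w\|\le C_1\sqrt t\,\|u_i^*\|.\tag{9}$$
The second bound uses part (c) and $\|\mathcal S'\|\le\sqrt t$.

By a Chernoff bound and Fact 1, round $i$ gives $\|u_{i+1}^*\|\le\|u_i^*\|/2$ except with probability $0.01/J$. Suppose that all rounds succeed and that Eq. (9) holds in Step 4. Including the first conditioning, this has probability at least $0.97$.

The residual of $u$ is
$$\rho=(I+M)u-f=(I+M)w-f_{J+1}=w-z.$$
By the choice of $J$,
$$\|\rho\|\le(C_1\sqrt t+2)\,2^{-J}C_1\|x\|\le\sqrt{k/t}\,\|x\|.$$
The output $\tilde x=c-KS_1^Tu^{(1)}$ is the third block of $(c,c,c)-\mathcal K\mathcal S^Tu$. Part (b) of the first application of Lemma 4 now gives
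$$\|\tilde x-x^*\|\le2C_1\sqrt{3k/t}\,\|x^*\|\le\epsilon\|x^*\|.$$
Time and memory were bounded after the statement of the theorem. □

## 4 MEMORY LOWER BOUND

Consider algorithms that, in each pass, read the rows of $A$ and then $b$. This model includes Algorithm 1 and the two-pass algorithms of [4, 14]. It also includes every algorithm that accepts the entries of $(A,b)$ in arbitrary order.

Only the state kept between input items counts as memory. Computation and random bits are free, and the output is determined by the final state and the random bits.

**Theorem 3.** *There is a constant $\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$, $3\le s\le n$ and $p\ge n/\epsilon^2$. Suppose that a two-pass algorithm achieves $\|\tilde x-x^*\|\le\epsilon\|x^*\|$ with probability at least $2/3$ on every $n\times p$ instance with $\lambda=1$ and $d_1\le s$. Then it uses $\Omega(ns/\epsilon^2)$ bits of memory. This remains true for inputs whose entries have $O(\log p)$ bits.*

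Since $d_2\le d_1$, Theorem 2 applies to these instances. On such inputs, the sketch of Algorithm 1 consists of $O(ns/\epsilon^2+ns\log s)$ numbers of $O(\log p)$ bits, up to a common scale factor. Its size is therefore optimal up to logarithmic factors. The proof is in Section A.

## 5 EXTENSIONS

### 5.1 MORE PASSES

Algorithm 1 returns a vector of the form $\tilde x=A^Ty$, so the residual correction of [6] applies. By Eq. (1), the ridge solution for the target $b-A\tilde x-\lambda y$ is exactly $x^*-\tilde x$.

Perform $q$ such rounds with fresh sketches, each with accuracy $\epsilon^{1/q}$ and failure probability $1/(10q)$. The sum of their outputs has relative error $\epsilon$ with probability at least $9/10$. For fixed $q$, this takes $2q$ passes and time
$$O(\mathrm{nnz}(A)+p)+\tilde O\big(ns\,\epsilon^{-2/q}+ns^{\omega-1}\big).$$
With $q=\lceil\log_2(1/\epsilon)\rceil$, the time is $\tilde O(\mathrm{nnz}(A)+p+ns^{\omega-1})$. It is still independent of the condition number.

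### 5.2 STREAMS OF LABELLED ROWS

Theorem 3 relies on $b$ arriving late. If each $b_i$ comes with its row, the matrices $B_j$ need not be stored.

**Theorem 4.** *Under the hypotheses of Theorem 2, suppose that each row of $A$ arrives together with its entry of $b$. There is a two-pass algorithm that achieves $\|\tilde x-x^*\|\le\epsilon\|x^*\|$ with probability at least $9/10$. It stores*
$$O\big(p+s^2\epsilon^{-2}\log(2s/\epsilon)\big)$$
*words and runs in $O(\mathrm{nnz}(A)+p)+\tilde O(ns^{\omega-1}/\epsilon^2)$ time.*

The algorithm keeps a low-rank approximation of $M$, together with a few unbiased sketches of the remainder. Section B gives the details.

## 6 CONCLUSIONS

Three independent sketches arranged in a cycle reduce two-pass relative-error ridge regression to width $\tilde O(d_2/\epsilon^2)$, for $d_2\ge1$. The sketch can be built in input-sparsity time plus lower-order terms in $p$, and its size is nearly optimal when the target follows the matrix. We do not know whether the term $ns^{\omega-1}$ can be reduced without introducing a condition number. Our analysis assumes exact arithmetic, and we have neither optimized the constants nor run experiments.

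# Supplementary Material

Both sections use the following fact [24, Theorem 5.39]. Let $\Omega$ have $\ell\ge d$ rows of independent standard Gaussian or uniform sign entries, scaled by $\ell^{-1/2}$. Let $U$ have $d$ orthonormal columns. With probability at least $1-2e^{-\tau^2/C}$, all singular values of $\Omega U$ lie within $(C\sqrt d+\tau)/\sqrt\ell$ of 1.

## A Proof of Theorem 3

The proof combines the usual information bound for indexing with the following lemma. Related statements are the anti-concentration theorem of [3] and the min-entropy bound for matrix-vector products in [15].

We use natural logarithms. We write $h$ for differential entropy, $h_0=\frac12\log(2\pi e)$, and $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$.

**Lemma 5.** *Let $G\in\mathbb R^{a\times d}$ and $v\in\mathbb R^d$ be standard Gaussian. Suppose that they are conditionally independent given a finite-valued $\Pi$, with $I(G;\Pi)\le ad$ and $I(v;\Pi)\le d$. Then*
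$$h(Gv/\sqrt d\mid\Pi,v)\ge a(h_0-C).$$

*Proof.* Let $\ell=\lceil d/2\rceil$. Given $\Pi$, draw $\ell$ independent copies of $v$, independently of $G$, and make them the columns of $V$. They are almost surely linearly independent. Let $U$ be the orthonormal factor in the QR decomposition of $V$. Let $r_i$ be the distance from column $i$ to the span of the earlier columns.

Given $\Pi$ and those columns, $r_i$ is the norm of a projection onto a fixed subspace of dimension $m=d-i+1\ge d/2$. Under $\gamma_d$, such a norm $r$ satisfies
$$\mathbb E(r^2/m)^{-m/4}=(m/2)^{m/4}\,\Gamma(m/4)/\Gamma(m/2)\le e^{Cm}.$$
Apply the inequality $\mathbb E_\nu\phi\le\mathrm{KL}(\nu\|\gamma_d)+\log\mathbb E_{\gamma_d}e^\phi$, with $\nu$ the law of $v$ given $\Pi$ and $\phi=-\frac m2\log(r/\sqrt m)$. The divergence averages to $I(v;\Pi)\le2m$. Hence
$$\mathbb E\log(r_i/\sqrt d)\ge-C.\tag{10}$$

Complete $U$ to an orthogonal matrix $(U,U_\perp)$. Since $\mathbb E\|GU_\perp\|_F^2\le ad$, the Gaussian maximum-entropy bound gives
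$$h(GU_\perp\mid\Pi,V)\le a(d-\ell)\Big(h_0+\tfrac12\log\tfrac d{d-\ell}\Big)\le a(d-\ell)h_0+\tfrac{a\ell}2.$$
This term is absent if $d=\ell$. Also $h(G\mid\Pi,V)=h(G\mid\Pi)\ge ad(h_0-1)$. By subadditivity,
$$h(GU\mid\Pi,V)\ge a\ell(h_0-5/2).$$
Subadditivity and a change of variables give
$$\ell\,h(Gv/\sqrt d\mid\Pi,v)\ge h(GV/\sqrt d\mid\Pi,V)=h(GU\mid\Pi,V)+a\sum_i\mathbb E\log(r_i/\sqrt d).$$
Eq. (10) finishes the proof. □

*Proof of Theorem 3.* For a small constant $c_0\le1$, set
$$d=\lfloor s/3\rfloor,\qquad n'=n-2d\ge d,\qquad m=\lfloor c_0/\epsilon^2\rfloor,\qquad a=n'm.$$
We show that the memory $\mu$, in bits, exceeds $ad/4=\Omega(ns/\epsilon^2)$.

*The instance.* Three players have independent inputs.

- Alice holds a standard Gaussian $G\in\mathbb R^{a\times d}$. Put $F=G/\sqrt a$.
- Bob holds independent standard Gaussian vectors $v_{li}\in\mathbb R^d$, for $l\le n'$ and $i\le m$. Row $l$ of his matrix $X$ is $(v_{l1},\dots,v_{lm})/\sqrt{md}$.
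- Carol holds a uniform pair $(l,i)$. Put $v=v_{li}$, and let $P_i\in\mathbb R^{d\times md}$ select block $i$.

Let $\beta$ be a power of two in $[\epsilon/(2n),\epsilon/n]$, and define
$$A=\begin{pmatrix}0&I&F^T\\\beta X&0&0\\P_i&I&0\end{pmatrix},\qquad b=\begin{pmatrix}0\\e_l/\beta\\0\end{pmatrix}.$$
There are $md+d+a\le nm\le p$ columns, and we pad with zero columns. Each pass visits Alice, Bob and Carol in this order.

*What the output reveals.* Let $\xi=A^Tb=(X^Te_l,0,0)$. With probability at least $0.9$,
$$\|\xi\|\le C,\qquad\|v\|\le C\sqrt d,\qquad\|X\|_F^2\le Cn,\qquad\|F^TF-I\|\le C/\sqrt m.$$
On this event, $\|\beta X\|_F^2\le\epsilon$ when $\epsilon_0$ is small. The other rows have rank at most $2d$, so $d_1\le2d+\epsilon<s$.

Let $A_0$ consist of the rows of Alice and Carol, and put $z=(I+A_0^TA_0)^{-1}\xi$. Then $\|x^*\|\le C$, and the resolvent identity gives $\|x^*-z\|\le C\epsilon$. We have $z=\xi-A_0^T(I+A_0A_0^T)^{-1}A_0\xi$, where
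$$I+A_0A_0^T=\begin{pmatrix}2I+F^TF&I\\I&3I\end{pmatrix},\qquad A_0\xi=\begin{pmatrix}0\\v/\sqrt{md}\end{pmatrix}.$$
Solving this system shows that the third block of $z$ is
$$F(5I+3F^TF)^{-1}v/\sqrt{md}.$$

Let $y=Gv/\sqrt d$, and let $\hat y$ be $8\sqrt{am}$ times the third block of $\tilde x$. If the algorithm succeeds, then
$$\|\hat y-y\|\le C\big(\epsilon\sqrt m+1/\sqrt m\big)\sqrt a\le\nu\sqrt a.\tag{11}$$
Here $\nu$ is any prescribed positive constant, provided that first $c_0$ and then $\epsilon_0$ are chosen small. By averaging, we may fix the random bits so that Eq. (11) holds with probability at least $0.6$.

*Why small memory cannot reveal it.* Suppose $\mu\le ad/4$. Let $\Pi$ consist of $(l,i)$, the three states handed on during the first pass, and the state that Alice hands on during the second.

Fixing $\Pi$ restricts the three inputs to a product set. Hence $G$ and $X$ are conditionally independent given $\Pi$, and so are $G$ and $v$. Since $(l,i)$ is independent of $G$, we have $I(G;\Pi)\le4\mu\le ad$.

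Let $\sigma$ be the state that Bob hands on during the first pass. Then $\Pi$ is a function of $(G,\sigma,l,i)$, and $(l,i)$ is independent of $(G,X,\sigma)$. Because Bob's $a$ vectors are independent,
$$I(v;\Pi)\le\frac1a\sum_{l',i'}I(v_{l'i'};G,\sigma)\le\frac{I(X;G,\sigma)}a=\frac{I(X;\sigma\mid G)}a\le\frac\mu a\le d.$$

Thus Lemma 5 applies. The law of $y$ given $(\Pi,X)$ equals its law given $(\Pi,v)$. Since $\mathbb E\|y\|^2=a$, the average divergence of this law from $\gamma_a$ is $ah_0-h(y\mid\Pi,v)\le Ca$.

The estimate $\hat y$ is a function of $(\Pi,X)$. Every ball $\mathcal B$ of radius $\nu\sqrt a$ has $\gamma_a(\mathcal B)\le(e\nu^2)^{a/2}$. Every law $P$ satisfies
$$P(\mathcal B)\log\big(1/\gamma_a(\mathcal B)\big)\le\mathrm{KL}(P\|\gamma_a)+\log2.$$
Averaging over $(\Pi,X)$ gives, for small $\nu$,
$$\Pr\big[\|\hat y-y\|\le\nu\sqrt a\big]\le\frac{Ca+\log2}{(a/2)\log(1/(e\nu^2))}\le\frac14.$$
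This contradicts Eq. (11) holding with probability $0.6$.

*Rounding.* The pair $(b-Ax^*,x^*)$ solves the linear system with matrix $\begin{pmatrix}I&A\\-A^T&I\end{pmatrix}$ and right-hand side $(b,0)$. This matrix is the identity plus a skew-symmetric matrix, so its inverse has norm at most 1. Replacing $A$ by $A'$ therefore moves $x^*$ by at most $\|A-A'\|\|b\|$.

On the good event, the entries of $A$ are bounded by a constant. The players may thus clip and round them to $O(\log(n/\epsilon))=O(\log p)$ bits. This moves $x^*$ by at most $\epsilon$, keeps $d_1\le s$, and leaves the information argument unchanged. □

## B Proof of Theorem 4

We use $M$ and $f$ from Eq. (4). Round $t$ up to $mk$ with $m$ a power of two, and put $N=3t$.

Condition on the conclusions of Lemma 4 for $L=\mathcal K$ and $g=(c,c,c)$. Then $M=H+R$, with
$$\mathrm{rank}\,H\le3k,\qquad\|(I+H)^{-1}\|\le8,\qquad\|R\|_\star\le\theta:=4C_1\sqrt{s/k}.$$
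The vector $u^*=(I+M)^{-1}f$ satisfies $\|u^*\|\le C\|x^*\|$. By Lemma 4(b), it suffices to find $u$ whose residual satisfies
$$\|T\rho\|\le C\sqrt{k/t}\,\|u^*\|.\tag{12}$$
The second pass then accumulates $\tilde x=A^T(b-Aw)/\lambda$ row by row, with $w=S_1^Tu^{(1)}$.

**A low-rank approximation.** We use the two-sided sketch of [7]. Take independent scaled sign matrices $\Omega$ and $\Psi$, each with $O(k)$ rows. Choose them so that $\Omega$ is $2k$-regular and $\Psi$ is $\ell$-regular, where $\ell$ is the number of rows of $\Omega$. Both are then $k$-regular as well. Put
$$Y=M\Omega^T,\qquad\hat M=Y(\Psi Y)^\dagger\Psi M,\qquad\Delta=M-\hat M.$$

Let $U$ be an orthonormal basis for the row space of $H$, and put $X_0=(U^T\Omega^T)^\dagger U^T$. When (R2) holds for $U$, we have $\|X_0\|\le2$ and $H\Omega^TX_0=H$. Therefore
$$E_1:=M-YX_0=R-R\Omega^TX_0.$$

When (R2) holds for $\Psi$ on the range of $Y$, we have $\|Y(\Psi Y)^\dagger\|\le2$ and $Y(\Psi Y)^\dagger\Psi Y=Y$. Therefore
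$$\Delta=E_1-Y(\Psi Y)^\dagger\Psi E_1.$$

Two applications of Lemma 2 and Markov's inequality give $\|\Delta\|_\star\le C\theta$ with probability at least $0.99$. Condition on this event. Since $\hat M=H+R-\Delta$, a large enough $C_0$ ensures
$$\|\Delta\|_\star\le\tfrac1{200},\qquad\|G\|\le16,\quad\text{where }G=(I+\hat M)^{-1}.$$

**An unbiased sketch of the remainder.** We use a block form of Pagh's sketch [21]. Identify $[N]$ with $\mathbb F_2^{\log_2m}\times[3k]$. Let $O$ and $O'$ be independent copies of $(W_m\otimes I_{3k})P\Sigma$. Here $W_m$ is the normalized Walsh–Hadamard matrix, $P$ is a uniform permutation matrix, and $\Sigma$ is a diagonal matrix of independent signs.

Let $O_g$ denote the $g$-th block of $3k$ rows of $O$. The sketch of $\Delta$ consists of the $m$ matrices $O_g\Delta O_g'^T$. It defines the estimate
$$\hat\Delta=m\sum_gO_g^T\,(O_g\Delta O_g'^T)\,O_g'.$$

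Write the two permutations as $a\mapsto(i_a,\alpha_a)$ and $b\mapsto(j_b,\beta_b)$, and the two sign vectors as $\sigma$ and $\tau$. Say that $(a,b)\sim(a',b')$ if
$$\alpha_a=\alpha_{a'},\qquad\beta_b=\beta_{b'},\qquad i_a+i_{a'}=j_b+j_{b'}.$$
Orthogonality of characters gives
$$\hat\Delta_{ab}=\sum_{(a',b')\sim(a,b)}\sigma_a\sigma_{a'}\tau_b\tau_{b'}\Delta_{a'b'}.$$

Distinct related pairs have both $a\ne a'$ and $b\ne b'$. Two such pairs are related with probability $(m-1)/(N-1)^2\le1/(Nk)$. In $v^T(\hat\Delta-\Delta)u$, each sign monomial occurs in at most four terms, and distinct monomials are uncorrelated. Its second moment is therefore at most $4\|v\|^2\|u\|^2\|\Delta\|_F^2/(Nk)$.

Write $\|\cdot\|_{L_2}$ for the root mean square of the Euclidean norm. Summing over rows, we get for fixed $X$ and $u$
$$\|X(\hat\Delta-\Delta)u\|_{L_2}\le\frac{\|X\|_F\|u\|}{100\sqrt N}.\tag{13}$$

**Refinement.** Take $J'=\lceil\log_2(2t/k)\rceil$ or $J'=\lceil\log_2(C/\epsilon)\rceil$, whichever is smaller. Draw independent estimates $\hat\Delta_1,\dots,\hat\Delta_{J'}$, and iterate
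$$u_0=0,\qquad u_j=G(f-\hat\Delta_ju_{j-1}).$$
Put $\zeta_j=\hat\Delta_ju_{j-1}-\Delta u^*$ and $\xi_j=(\hat\Delta_j-\Delta)u_{j-1}$. Since $u^*=G(f-\Delta u^*)$,
$$u_j-u^*=-G\zeta_j,\qquad\zeta_1=-\Delta u^*,\qquad\zeta_j=-\Delta G\zeta_{j-1}+\xi_j\quad(j\ge2).$$

We have $\|\Delta G\|\le0.08$. Since $u_{j-1}$ is independent of $\hat\Delta_j$, Eq. (13) with $X=I$ gives $\|\xi_j\|_{L_2}\le\|u_{j-1}\|_{L_2}/100$. Induction on $j$ then yields
$$\|\zeta_j\|_{L_2}\le\|u^*\|/16,\qquad\|u_j\|_{L_2}\le2\|u^*\|.$$

The residual of $u=u_{J'}$ is
$$\rho=-(I+\Delta G)\Big[(-\Delta G)^{J'-1}\zeta_1+\sum_{j=2}^{J'}(-\Delta G)^{J'-j}\xi_j\Big].$$
Apply Eq. (13) to each $\xi_j$ with $X=T(I+\Delta G)(\Delta G)^{J'-j}$. Using $\|T\|\le1$ and $\|T\|_F\le\sqrt k$, we obtain
$$\|T\rho\|_{L_2}\le C\big(2^{-J'}+\sqrt{k/t}\big)\|u^*\|.$$

For the first choice of $J'$, Markov's inequality gives Eq. (12) with probability at least $0.99$. For the second, it gives Eq. (12) up to an additional term that is an arbitrarily small constant multiple of $\epsilon\|u^*\|$. In either case Lemma 4(b) gives $\|\tilde x-x^*\|\le\epsilon\|x^*\|$. The total failure probability is at most $0.03$.

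**Memory and time.** The first pass accumulates $f$, $M\Omega^T$, $\Psi M$ and the $J'$ block sketches of $M$. All the matrix sketches are linear in $M$. Together with the random matrices and the output, they occupy
$$O(p+J'Nk)=O\big(p+s^2\epsilon^{-2}\log(2s/\epsilon)\big)$$
words, because $N=O(k(\epsilon^{-2}+\log k))$ and $J'=O(\log(2/\epsilon))$.

A row $a$ contributes the rank-one term $(S_ja)(S_{j+1}a)^T/\lambda$ to the $j$-th block of $M$. We process these terms in batches of $k$. With fast Hadamard transforms and fast matrix multiplication, one batch updates all the sketches in $\tilde O(Nk^{\omega-1})$ time. There are $O(n/s)$ batches.

After the pass, we factor $\hat M$ as $YX_1$ with $X_1=(\Psi Y)^\dagger\Psi M$. Subtracting its $O(k)$ rank-one terms from the block sketches leaves the sketches of $\Delta$. We apply $G$ through the identity $G=I-Y(I+X_1Y)^{-1}X_1$. These preparations cost $\tilde O(Nk^{\omega-1})$, and each refinement step costs $\tilde O(Nk)$.

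Adding the cost of applying the $S_j$ and of the second pass gives the stated running time. □
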